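# Relevance-Based Embeddings: A Short Proof of Universality via Weighted Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevance-based embeddings represent an item by its scores against finitely many support queries, and a query by its scores against finitely many support items. Shevkunov, Ploskonosov, and Prokhorenkova (2026) proved that dot products of such embeddings uniformly approximate every continuous relevance function on a product of compact spaces. Their argument passes to metric quotients inside function spaces and applies the Stone–Weierstrass theorem. In this paper, we prove the same theorem, under the same assumptions, using two finite subcovers and one weighted average. The proof also shows that the query map can be the identity, and it bounds the sizes of the support sets for Lipschitz relevance functions.

## 1. Introduction

Search and recommendation systems look for the items $i \in I$ that score highest for a query $q \in Q$ under a relevance function $R: I \times Q \to \mathbb{R}$. When $R$ is too costly to evaluate on every item, it is replaced by a dot product of an item embedding and a query embedding, for which fast search is available.

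Shevkunov et al. (2026) compute both embeddings from values of $R$ itself and call them *relevance-based embeddings* (RBE). Their main theorem (Theorem 3.2 in their paper) says that RBE can reach any prescribed uniform accuracy, provided that $I$ and $Q$ are compact and $R$ is continuous.

We give a direct proof of this theorem. First, we choose finitely many support queries so that two items with close scores on them have close scores on *every* query. Next, we choose finitely many support items so that each item is close to one of them in this sense. The relevance of an item is then approximately a weighted average of the relevances of the nearby support items. This average is already a dot product of the required form.

From topology, the proof needs only that closed subsets and finite products of compact spaces are compact, and that a continuous function on a compact space is bounded. The only approximation property it uses is the one that the theorem assumes of the networks.

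## 2. Related Work

Here we review the results closest to ours and say where the ingredients of the proof come from.

**Separable approximation** of a continuous function on a product of compact spaces by sums $\sum_k u_k(i)v_k(q)$ goes back to Dieudonné (1937). It underlies the universality of dual encoders (see, e.g., Park et al., 2024, Appendix B.1). RBE asks for more, since each factor may depend on its argument only through finitely many values of $R$.

**Averaging over a finite net** with normalized tent functions is the classical Schauder projection (Schauder, 1930; Leray & Schauder, 1934), and we take our weights from it. Our choice of support queries is a finite form of a fact familiar from the Arzelà–Ascoli theorem: pointwise and uniform convergence agree on an equicontinuous family of functions on a compact space. We prove what we need of both.

In **operator learning**, Chen & Chen (1995) approximate continuous functionals on a compact set of functions by networks that read finitely many samples. Ismailov (2026) extends this to locally convex spaces. Krylov & Penkin (2026) project a compact subset of a Hilbert space to finite dimension and take a partition of unity there, which is also the order of our steps. The RBE theorem could be derived by forming a Schauder projection in $C(Q)$ and applying the Chen–Chen theorem to each weight. That route needs a compactness argument in $C(Q)$, a reduction to metric spaces, and the Chen–Chen theorem itself. Choosing the support queries first avoids all three.

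**Linear maps of relevance vectors** give the CUR approximation, which Yadav et al. (2022) applied to retrieval. Whether linear maps always suffice in the uniform norm is Mazur's Problem 153 from the Scottish Book (see Temlyakov, 2026, Section 1.2). We return to it in Section 3.3.

The closest work is Shevkunov et al. (2026). The theorem is theirs, and their Appendix A.1 contains the only earlier proof of it that we know. We compare the two proofs in Section 3.2.

## 3. Universality of Relevance-Based Embeddings

### 3.1. Preliminaries

Throughout, $I$ and $Q$ are nonempty compact topological spaces, which need not be Hausdorff or metrizable. For finite ordered sets $S_I = \{i_1,\dots,i_m\} \subset I$ and $S_Q = \{q_1,\dots,q_n\} \subset Q$, the *relevance vectors* are

$$
R(i,S_Q) = \big(R(i,q_1),\dots,R(i,q_n)\big), \qquad R(S_I,q) = \big(R(i_1,q),\dots,R(i_m,q)\big).
$$

We write $\|\cdot\|$ for the maximum norm of a vector.

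An architecture $f$ has the *universal-approximation property* if for every continuous $g:\mathbb{R}^a \to \mathbb{R}^b$, every compact $X \subset \mathbb{R}^a$, and every $\eta>0$, there are parameters $\theta$ with $\|f(y,\theta)-g(y)\| \le \eta$ for all $y \in X$. The parameters include the layer sizes. For example, one-hidden-layer perceptrons with biases and a continuous nonpolynomial activation have this property (Leshno et al., 1993).

### 3.2. Approximation by Weighted Averages

We now state the theorem. The complete proof is in Appendix A.1.

**Theorem 3.1** (Shevkunov et al., 2026). *Suppose that $R: I \times Q \to \mathbb{R}$ is continuous, where $I$ and $Q$ are compact, and that the architectures $f_I$, $f_Q$ have the universal-approximation property. For every $\varepsilon>0$, there are finite sets $S_I \subset I$, $S_Q \subset Q$ and parameters $\theta_I$, $\theta_Q$ such that, for all $i \in I$ and $q \in Q$,*

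$$
\Big|R(i,q) - \big\langle f_I(R(i,S_Q),\theta_I),\ f_Q(R(S_I,q),\theta_Q)\big\rangle\Big| < \varepsilon. \tag{1}
$$

The proof constructs an explicit continuous map $w:\mathbb{R}^n \to \mathbb{R}^m$ that sends the relevance vector of each item to a probability vector and satisfies

$$
R(i,q) \approx \sum_{k=1}^m w_k\big(R(i,S_Q)\big)\, R(i_k,q) = \big\langle w(R(i,S_Q)),\ R(S_I,q)\big\rangle .
$$

The two networks then only have to approximate $w$ and the identity map.

For comparison, the original proof first maps $I$ into $C(Q)$ and $Q$ into $C(I)$. It shows that the images are compact, that $R$ and its sections descend to continuous functions on them, and that the sections separate points. It then applies the Stone–Weierstrass theorem and splits the resulting polynomial into a dot product. Our proof needs none of these steps, and the two arguments share only the final passage to networks. Table 1 summarizes the differences.

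*Table 1. The two proofs of Theorem 3.1.*

| | Shevkunov et al. (2026) | This paper |
|---|---|---|
| Quotients and function spaces | used | not used |
| Stone–Weierstrass theorem | used | not used |
| Support sets | read off an approximating polynomial | two finite subcovers |
| Item map | vector of monomials | explicit weights |
| Query map | vector of scaled monomials | identity |
| Embedding dimension | number of terms in the polynomial | number of support items |

### 3.3. Additional Consequences

**Selecting support elements.** For Lipschitz relevance functions, any sufficiently dense support sets work. Call a subset of a metric space an *$r$-net* if every point is at distance less than $r$ from some element of the subset. The following corollary is proved in Appendix A.2.

**Corollary 3.2.** *In Theorem 3.1, suppose also that $I$ and $Q$ are metric spaces and that $R$ is $L$-Lipschitz in each argument, with $L>0$. Then $S_I$ can be any finite $\frac{\varepsilon}{4L}$-net of $I$, and $S_Q$ can be any finite $\frac{\varepsilon}{8L}$-net of $Q$.*

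In particular, for fixed $L$ and fixed compact sets $I \subset \mathbb{R}^a$ and $Q \subset \mathbb{R}^b$, it suffices to take $O(\varepsilon^{-a})$ support items and $O(\varepsilon^{-b})$ support queries.

**One nonlinear map.** The proof shows that (1) also holds with $f_Q$ replaced by the identity. In general, the two maps cannot both be linear, because the dot product would then equal $\sum_{k,l} c_{kl}\,R(i,q_l)\,R(i_k,q)$. By the negative solution of Mazur's problem (Grothendieck, 1955; Enflo, 1973), there is a continuous $R$ on $[0,1]^2$ that is not a uniform limit of such sums. Our proofs do not use this fact.

## 4. Conclusion & Future Research

We have proved the universality of relevance-based embeddings, in full generality, directly from compactness. It is enough to embed an item as its averaging weights over the support items, and a query as its unchanged relevance vector.

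**Limitations and directions for future research.** Like the original proof, ours shows that good parameters exist and does not show that training finds them. We do not revisit the separate $L_2$ result of Shevkunov et al. (2026) on the regularized CUR approximation. The bounds obtained from Corollary 3.2 are exponential in the dimension, and it would be useful to know which properties of practical rankers allow smaller support sets.

## A. Theoretical Analysis

### A.1. Proof of Theorem 3.1

Put $\delta=\varepsilon/4$.

**Step 1: support queries.** In the compact space $I \times I \times Q$, consider the sets

$$
K=\{(i,j,q): |R(i,q)-R(j,q)| \ge 3\delta\},
$$

$$
U_p=\{(i,j,q): |R(i,p)-R(j,p)| > 2\delta\}, \qquad p \in Q.
$$

The set $K$ is closed, hence compact. The open sets $U_p$ cover it, since each $(i,j,q) \in K$ lies in $U_q$. Choose a finite nonempty $S_Q=\{q_1,\dots,q_n\}$ such that $U_{q_1},\dots,U_{q_n}$ cover $K$, and write $x(i)=R(i,S_Q)$. A triple outside these $n$ sets is outside $K$, that is,

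$$
\|x(i)-x(j)\| \le 2\delta \quad\Longrightarrow\quad |R(i,q)-R(j,q)|<3\delta \ \text{ for all } q \in Q. \tag{2}
$$

**Step 2: support items.** The open sets $\{i : \|x(i)-x(j)\|<\delta\}$, $j \in I$, cover $I$. A finite subcover gives $S_I=\{i_1,\dots,i_m\}$ such that

$$
\min_k \|x(i)-x(i_k)\|<\delta \ \text{ for all } i \in I. \tag{3}
$$

**Step 3: averaging.** Define a continuous map $w:\mathbb{R}^n \to [0,1]^m$ by

$$
\varphi_k(y)=\max\{0,\ 2\delta-\|y-x(i_k)\|\}, \qquad w_k(y)=\frac{\varphi_k(y)}{\max\{\delta,\ \varphi_1(y)+\dots+\varphi_m(y)\}}.
$$

Let $i \in I$. By (3), some $\varphi_k(x(i))$ exceeds $\delta$, so the weights $w_k(x(i))$ sum to one. If $w_k(x(i))>0$, then $\|x(i)-x(i_k)\|<2\delta$, so (2) applies with $j=i_k$. Therefore, for all $q \in Q$,

$$
\big|R(i,q)-\langle w(x(i)),\,R(S_I,q)\rangle\big| \le \sum_{k=1}^m w_k(x(i))\,\big|R(i,q)-R(i_k,q)\big| < 3\delta. \tag{4}
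$$

**Step 4: networks.** Let $B=\sup|R|<\infty$, and take $\eta>0$ with $m\eta(B+\eta+1)\le\delta$. By the assumption on the architectures, choose $\theta_I$ and $\theta_Q$ so that $f_I(\cdot,\theta_I)$ is within $\eta$ of $w$ on $[-B,B]^n$ and $f_Q(\cdot,\theta_Q)$ is within $\eta$ of the identity on $[-B,B]^m$.

Fix $i$ and $q$. Let $u=w(x(i))$ and $v=R(S_I,q)$, and let $\tilde u=f_I(x(i),\theta_I)$ and $\tilde v=f_Q(v,\theta_Q)$. Then

$$
|\langle \tilde u,\tilde v\rangle-\langle u,v\rangle| \le |\langle \tilde u-u,\tilde v\rangle|+|\langle u,\tilde v-v\rangle| \le m\eta(B+\eta)+m\eta \le \delta.
$$

Together with (4), this gives $|R(i,q)-\langle \tilde u,\tilde v\rangle|<4\delta=\varepsilon$, which is (1). The same estimate holds with $\tilde v=v$, so $f_Q$ may also be replaced by the identity. ∎

### A.2. Proof of Corollary 3.2

Steps 3 and 4 use the support sets only through (2) and (3), so it suffices to check these two properties with $\delta=\varepsilon/4$.

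Suppose that $\|x(i)-x(j)\|\le 2\delta$. Given $q \in Q$, choose $p \in S_Q$ at distance less than $\delta/(2L)$ from $q$. Then

$$
|R(i,q)-R(j,q)| < \frac{\delta}{2}+|R(i,p)-R(j,p)|+\frac{\delta}{2} \le 3\delta,
$$

which is (2). Given $i \in I$, choose $i_k \in S_I$ at distance less than $\delta/L$ from $i$. Each coordinate of $x$ is $L$-Lipschitz, so $\|x(i)-x(i_k)\|<\delta$, which is (3). ∎
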